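# Exponential Weights on the Hypercube with Optimal Bandit Regret at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization on the $\{0,1\}^n$ hypercube with bandit feedback. For $L_\infty$ adversarial losses, Putta and Shetty gave a polynomial time algorithm, PolyExp, with regret $O(n^2\sqrt T)$, and stated a matching lower bound. We show that this rate is optimal only when $T=\Omega(n^4)$. For all $n\ge2$ and all $T$, the minimax regret is
$$\Theta\big(\min\{nT,\ n^{4/3}T^{2/3},\ n^2\sqrt T\}\big).$$

More generally, we determine the minimax regret when the losses lie in the unit ball of any symmetric norm. The bounds are tight up to universal constants, both in expectation and at every confidence level $1-\delta\ge0.99$. They are attained against adaptive adversaries by versions of PolyExp that use $O(n)$ operations per round. Finally, we solve the same problem on $\{-1,+1\}^n$. For $\ell_p$ losses with $1<p<2$, the minimax regrets of the two hypercubes can differ by a power of $n$.

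## 1. Introduction

A player and an adversary interact for $T$ rounds. In round $t$ the player selects a subset of $n\ge2$ objects, written as a vector $X_t\in\{0,1\}^n$, and the adversary selects a loss vector $l_t\in\mathbb R^n$. The adversary may use everything that happened in earlier rounds, but it does not see the player's current random draw. The player pays $Y_t=X_t^\top l_t$ and observes only this number. Its *regret* is
$$\mathcal R_T=\sum_{t=1}^TX_t^\top l_t-\min_{u\in\{0,1\}^n}\sum_{t=1}^Tu^\top l_t .$$

We assume that each $l_t$ lies in the unit ball $\mathcal L$ of a known *symmetric norm*, that is, a norm invariant under permutations and sign changes of the coordinates. The main example is $\mathcal L=[-1,1]^n$, called the $L_\infty$ assumption. We write
$$B=\max_{l\in\mathcal L}\|l\|_1,\qquad V=\max_{l\in\mathcal L}\|l\|_2 .$$
Every player satisfies $\mathcal R_T\le BT$.

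Putta and Shetty (2018) observed that exponential weights on the hypercube is a product of Bernoulli distributions, and called the resulting algorithm PolyExp. Under the $L_\infty$ assumption they settled the full information regret at $\Theta(n\sqrt T)$. Their bandit bound is $O(n^2\sqrt T)$, which improves on the trivial bound only after about $n^2$ rounds. They also suggested looking for a loss estimator adapted to the hypercube.

### 1.1 Our Contributions

Our starting point is that the noise in the feedback depends on the action. A good action may return a number of size $B$, whereas a singleton returns one coordinate of the loss. For a long range of horizons it pays to spend some rounds on singletons. Under the $L_\infty$ assumption this leads to the following orders of expected regret.

| $L_\infty$, bandit | $T\le n$ | $n\le T\le n^2$ | $n^2\le T\le n^4$ | $T\ge n^4$ |
|---|---|---|---|---|
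| Putta and Shetty, or trivial | $nT$ | $nT$ | $n^2\sqrt T$ | $n^2\sqrt T$ |
| Our upper bound | $nT$ | $n^{4/3}T^{2/3}$ | $n^{4/3}T^{2/3}$ | $n^2\sqrt T$ |
| Our lower bound | $nT$ | $n^{4/3}T^{2/3}$ | $n^{4/3}T^{2/3}$ | $n^2\sqrt T$ |

At $T=n^2$, for example, the regret falls from $n^3$ to $n^{8/3}$.

To state the result for a general norm, define for $s>0$
$$H(s)=\max\big\{\theta^\top l:\ l\in\mathcal L,\ \|\theta\|_\infty\le1,\ \|\theta\|_2^2\le s\big\}.$$
For real $d\ge1$, let $s_d$ be the unique solution of the first equation below, and define $\Phi(d)$ by the second:
$$s_d\,H(s_d)=\frac{Bnd}{T},\qquad \Phi(d)=\min\big\{T\,H(s_d),\ B\sqrt{ndT}\big\}.\tag{1}$$

**Proposition 1.** *For every symmetric norm, $n\ge2$, $T\ge1$ and $\delta\in(0,1)$, each of the following guarantees is attained against adaptive adversaries with $O(n)$ operations per round.*

1. *Expectation: $\mathbb E[\mathcal R_T]\le26\,\Phi(n)$.*
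2. *High probability: $\mathcal R_T\le26\,\Phi(n+\log\frac1\delta)$ with probability at least $1-\delta$.*

The operation count treats real arithmetic, exponentials and random draws as unit cost. The norm enters only through the numbers $B$ and $s_d$, which are computed before play.

**Proposition 2.** *There is a universal constant $c>0$ with the following property. For every symmetric norm, $n\ge2$, $T\ge1$, $\delta\in(0,1/100]$ and every player, an oblivious adversary can force each of the following.*

1. *Expectation: $\mathbb E[\mathcal R_T]\ge c\,\Phi(n)$.*
2. *High probability: $\mathcal R_T\ge c\,\Phi(n+\log\frac1\delta)$ with probability greater than $\delta$.*

For $\ell_p$ norms the rate is explicit.

**Corollary 3.** *Let $\mathcal L$ be the unit $\ell_p$ ball. If $2\le p\le\infty$, then*
$$\Phi(d)=n^{1-1/p}\min\big\{T,\ d^{1/3}T^{2/3},\ \sqrt{ndT}\big\}.$$
*If $1\le p\le2$, then $\Phi(d)$ is within a factor of $2$ of*
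$$n^{1-1/p}\min\Big\{T,\ \ d^{\frac{p-1}{2p-1}}\,T^{\frac p{2p-1}},\ \ (n^{2/p-1}d)^{1/3}\,T^{2/3},\ \ \sqrt{ndT}\Big\}.\tag{2}$$

Thus for $1<p<2$ the minimax expected regret has four regimes, with transitions at $T=n$, $n^{3-1/p}$ and $n^{6-4/p}$.

Section 5 gives the corresponding result for $\{-1,+1\}^n$. The upper bounds on $\{0,1\}^n$ are proved in Section 7, and the other proofs are in the appendix.

### 1.2 Relation to Previous Works

Most work on adversarial linear bandits assumes only that the loss of every action is bounded. On the hypercube this is, up to a constant, our case $p=1$. After rescaling, the results of Bubeck, Cesa-Bianchi and Kakade (2012), which build on Dani, Hayes and Kakade (2008), give regret $O(Bn\sqrt T)$. Zimmert and Lattimore (2022) give $O(B\sqrt{nT(n+\log(1/\delta))})$ with high probability, using one weight per action. So the second term of $\Phi$ is a known upper bound, and our contribution to it is a version with linear running time.

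Cohen, Hazan and Koren (2017) and Ito et al. (2019) prove $\sqrt T$ lower bounds under the $L_\infty$ assumption by using correlated losses. They work with action sets of fixed cardinality, such as the multi-task bandit. Putta and Shetty derive their bandit lower bound from the first of these papers. Section 3 explains why that reduction does not apply at all horizons.

The closest lower bound to ours is that of Shamir (2015). He gives one coordinate a large drift and large Gaussian noise, so that the player must pay to obtain clean feedback. This yields $\Omega(n\sqrt T)$ on $[-1,1]^n$ for $T\ge n^4/4$, with action losses of order one. Our anchor coordinates, and the trade-off that they create, come from his construction, which was also used by Bubeck, Cohen and Li (2018). We add an information bound for all vertices of the cube that is sharp for every symmetric norm and uses bounded losses. A $T^{2/3}$ regime caused by costly informative actions is also known in sparse stochastic linear bandits (Hao, Lattimore and Wang, 2020). High probability lower bounds for other action sets appear in Gerchinovitz and Lattimore (2016) and in Bacchiocchi, Cesari and Colomboni (2026).

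Several of our tools are borrowed. Separate exploration rounds on a basis go back to Awerbuch and Kleinberg (2004) and McMahan and Blum (2004). Truncated observations are standard for heavy tails (Bubeck, Cesa-Bianchi and Lugosi, 2013). The random sign estimator of Section 5 is in Shamir (2015), and a coordinatewise estimator for the hypercube appears in Zimmert, Luo and Wei (2019). Biasing an estimator to obtain high probability bounds is due to Auer et al. (2002). Our bias is a product-measure form of the affine correction of Bacchiocchi, Cesari and Colomboni (2026). The projection of scores in Lemma 12 follows the idea behind Stam's inequality (Stam, 1959).

## 2. Algorithms and Regret Bounds

Fix $d\ge n$, and abbreviate $s=s_d$ and $h=H(s_d)$. If $T\le d$, then $\Phi(d)=BT$ by Lemma 9 and any player will do. In this section we assume $T>d$.

### 2.1 PolyExp

Given a learning rate $\eta$ and loss estimates $\tilde l_t$, the PolyExp update of Putta and Shetty is
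$$x_{1,i}=\frac12,\qquad x_{t+1,i}=\frac{x_{t,i}}{x_{t,i}+(1-x_{t,i})\exp(\eta\tilde l_{t,i})}.\tag{3}$$
Let $p_t$ be the product of Bernoulli distributions with means $x_{t,i}$. Then $p_{t+1}(u)\propto p_t(u)\exp(-\eta u^\top\tilde l_t)$. We keep this update and change the sampling rule and the estimator. Neither of our versions inverts a matrix.

### 2.2 PolyExp with Probing

Let $\mathrm{clip}_\tau(y)$ be the point of $[-\tau,\tau]$ nearest to $y$.

> **Algorithm:** PolyExp with Probing
>
> **Parameters:** $\eta=d/(Th)$, $\ \gamma=h/B$, $\ \tau=h/s$.
>
> In round $t$:
> 1. With probability $1-\gamma$, play $X_t\sim p_t$ and set $\tilde l_t=0$.
> 2. Otherwise, draw $i$ uniformly from $[n]$, play $X_t=e_i$, and set $\tilde l_t=\frac n\gamma\,\mathrm{clip}_\tau(Y_t)\,e_i$.
> 3. Update by (3).

**Theorem 4.** *PolyExp with Probing satisfies $\mathcal R_T\le7\,TH(s_d)$ in expectation, and also with probability at least $1-e^{n-d}$.*

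Under the $L_\infty$ assumption with $d=n$, this bound is $7n^{4/3}T^{2/3}$.

### 2.3 PolyExp with Smoothing

> **Algorithm:** PolyExp with Smoothing
>
> **Parameters:** $\beta=\frac18\sqrt{d/(nT)}$, $\ \eta=\beta/B$.
>
> In round $t$:
> 1. Set $z_{t,i}=4\beta+(1-8\beta)x_{t,i}$. Draw $X_{t,i}\sim\mathrm{Bernoulli}(z_{t,i})$ independently and play $X_t$.
> 2. Set $\displaystyle\tilde l_{t,i}=\frac{Y_t(X_{t,i}-z_{t,i})+4\beta B(2x_{t,i}-1)}{z_{t,i}(1-z_{t,i})}$ for all $i\in[n]$.
> 3. Update by (3).

**Theorem 5.** *PolyExp with Smoothing satisfies $\mathcal R_T\le26\,B\sqrt{ndT}$ in expectation, and also with probability at least $1-e^{n-d}$.*

Proposition 1 follows by taking $d=n$ or $d=n+\log(1/\delta)$ and running the algorithm that corresponds to the smaller term in (1).

## 3. Comparison of the Two Regret Bounds

Why can probing beat $n^2\sqrt T$, which is the optimal rate for $n$ simultaneous two-armed bandits? In that problem both arms of every task carry a loss. The adversary can add the same noise to all arms, so that every action returns noise of size $n$. On the hypercube the choice $X_i=0$ always has loss zero, and a singleton returns noise of size one. The two problems therefore have different feedback, and a lower bound for the first need not hold for the second.

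The exponents have a simple informal explanation. To reach accuracy $\varepsilon$ in every coordinate, the player can use $n^2/\varepsilon^2$ ordinary rounds, each costing $n\varepsilon$. Alternatively it can use $n/\varepsilon^2$ probes, each costing $n$. Probing is cheaper when $\varepsilon>1/n$, which corresponds to $T<n^4$. The next section shows that no other way of gathering information improves on the better of these two by more than a constant factor.

## 4. Lower Bounds

The next two theorems make up Proposition 2. They hold for every symmetric norm, $n\ge2$ and $T\ge1$, with a universal constant $c>0$.

**Theorem 6.** *Against every player there is a fixed sequence of losses in $\mathcal L$ with $\mathbb E[\mathcal R_T]\ge c\,\Phi(n)$.*

**Theorem 7.** *Let $0<\delta\le1/100$. Against every player there is a fixed sequence of losses in $\mathcal L$ with*
$$\Pr\big(\mathcal R_T\ge c\,\Phi(n+\log(1/\delta))\big)>\delta .$$

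The adversary hides random signs in half of the coordinates. The other half are *anchors*, which are profitable and share a common noise. An action that uses most anchors reveals little about the signs, and any other action costs $\Omega(B)$. To limit what the costly actions reveal, the adversary takes a pair $(\theta,l)$ attaining $H(s_d)$ and permutes it afresh in every round.

## 5. $\{-1,+1\}^n$ Hypercube Case

Here the player chooses $W_t\in\{-1,+1\}^n$ and observes $Y_t=W_t^\top l_t$. Writing $W_t=2X_t-\mathbf 1$, the regret is twice that of the sequence $X_t$. The feedback is different, however, because no action isolates a coordinate. We replace step 2 of PolyExp with Probing by the following.

> 2. Otherwise, play $W_t$ uniformly at random from $\{-1,+1\}^n$ and set $\tilde l_t=Y_tW_t/\gamma$.

In PolyExp with Smoothing we use $Y_t/2$ in place of $Y_t$. Finally, in (1) and in the parameters we replace $H$ by
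$$H_\pm(s)=\min\{B,\ V\sqrt s\}.$$
Solving (1) then gives
$$\Phi_\pm(d)=\min\big\{BT,\ (BV^2nd)^{1/3}T^{2/3},\ B\sqrt{ndT}\big\}.$$

**Theorem 8.** *Propositions 1 and 2 hold on $\{-1,+1\}^n$ with $\Phi_\pm$ in place of $\Phi$, and with another universal constant in place of $26$.*

For $\ell_p$ losses with $p\ge2$ we have $\Phi_\pm=\Phi$. For $p<2$, the rate $\Phi_\pm$ is (2) without its second term. For example, if $p=3/2$ and $T=n^{4/3}$, the minimax expected regret is $\Theta(BT)$ on $\{-1,+1\}^n$ and $\Theta(n^{-1/12}BT)$ on $\{0,1\}^n$.

## 6. Conclusions

With suitable sampling rules and estimators, PolyExp is minimax optimal under bandit feedback on both hypercubes. This holds up to universal constants for every symmetric norm, dimension and horizon, in expectation and with high probability. Our algorithms are tuned to the norm and the horizon. We have not addressed unknown norms or loss sets without permutation symmetry.

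## 7. Proofs

We repeatedly use the inequality $e^a\le1+a+a^2$ for $|a|\le1$. We also use Hoeffding's lemma: a Bernoulli variable $X$ satisfies $\mathbb Ee^{a(X-\mathbb EX)}\le e^{a^2/8}$ for all real $a$.

### 7.1 Properties of the Rate

The set $\mathcal L$ is convex and invariant under sign changes, so it is closed under decreasing the absolute values of coordinates. Averaging a nonnegative maximizer of $\|l\|_1$ over permutations shows that $\frac Bn\mathbf 1\in\mathcal L$. Also $V\le B\le V\sqrt n$.

**Lemma 9.** *The function $H$ is nondecreasing and continuous, and $H(\lambda s)\le\sqrt\lambda\,H(s)$ for $\lambda\ge1$. Moreover,*
$$\max\Big\{B\min\{1,\sqrt{s/n}\},\ V\min\{1,\sqrt s\}\Big\}\le H(s)\le H_\pm(s).\tag{4}$$
*Whether (1) is used with $H$ or with $H_\pm$, the solution $s_d$ exists and is unique, and $B\le\Phi(d)\le BT$. If $T\le d$, then $\Phi(d)=BT$. If $T>d$, then $s_d/n\le(d/T)^{2/3}$.*

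**Proof.** Monotonicity is clear. If $\theta$ is feasible for $\lambda s$, then $\theta/\sqrt\lambda$ is feasible for $s$. This gives the scaling inequality, and the two properties together give continuity.

The upper bound in (4) is Hölder's inequality. For the first lower bound, take $l=\frac Bn\mathbf 1$ and $\theta=\min\{1,\sqrt{s/n}\}\mathbf 1$. For the second, take $\|l\|_2=V$ and $\theta=\min\{1,\sqrt s\}\,l/V$.

The map $s\mapsto sH(s)$ is continuous and increases strictly from $0$ to $\infty$, so $s_d$ is well defined. The map equals $Bs$ for $s\ge n$. If $T\le d$, it follows that $s_d\ge n$ and $\Phi(d)=BT$.

If $T>d$, then $s_d<n$, and (4) gives $(s_d/n)^{3/2}\le d/T$. In this case $TH(s_d)=Bnd/s_d\ge B$, so $\Phi(d)\ge B$. The bound $\Phi(d)\le BT$ follows from $H\le B$. The same arguments apply to $H_\pm$. ∎

**Proof of Corollary 3.** We have $B=n^{1-1/p}$. If $p\ge2$, then $V=B/\sqrt n$, and (4) gives $H(s)=B\min\{1,\sqrt{s/n}\}$. Solving (1) gives the claim.

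Let $p\le2$ and $1/q=1-1/p$. Now $V=1$, and $H(s)$ is the maximum of $\|\theta\|_q$ over feasible $\theta$. Put $G(s)=\min\{B,s^{1/q},\sqrt s\}$. Since $\|\theta\|_q\le\|\theta\|_2^{2/q}\|\theta\|_\infty^{1-2/q}$, we have $H\le G$. We also have $H\ge G/2$. This follows from (4) when $s\le1$ or $s\ge n$, and otherwise from taking a $\theta$ with $\lfloor s\rfloor$ ones.

Let $s'$ solve $s'G(s')=Bnd/T$. Then $s'\le s_d\le2s'$, so $TH(s_d)=Bnd/s_d$ is within a factor of $2$ of $Bnd/s'$. Finally, $s'$ is the largest of the three solutions obtained from the three terms of $G$. These give the first three terms of (2). ∎

### 7.2 A One-Round Criterion for PolyExp

In the rest of Section 7, $\mathbb E_t$ is the expectation conditional on the past and on $l_t$. We omit the index $t$ when working within one round. Put $g=\eta\tilde l$. For $u\in\{0,1\}^n$ define
$$\Lambda_t(u)=\log\frac{p_t(u)}{p_{t+1}(u)}=\log\mathbb E_{X'\sim p_t}\exp\big((u-X')^\top g\big).\tag{5}$$

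**Lemma 10.** *Let $\rho$ be a constant and $d\ge n$. Suppose that for every $t$ and $u$ there are random variables $F_1,F_2$ with*
$$\eta(X_t-u)^\top l_t+\Lambda_t(u)\le F_1+F_2,\qquad \log\mathbb E_te^{F_1}+\log\mathbb E_te^{F_2}\le\eta\rho .$$
*Then $\mathcal R_T\le\rho T+3d/\eta$ in expectation, and also with probability at least $1-e^{n-d}$.*

**Proof.** Cauchy–Schwarz gives $\mathbb E_te^{(F_1+F_2)/2}\le e^{\eta\rho/2}$. Iterating over $t$, each fixed $u$ satisfies
$$\mathbb E\exp\Big(\frac\eta2\sum_t(X_t-u)^\top l_t+\frac12\sum_t\Lambda_t(u)\Big)\le e^{\eta\rho T/2}.$$
The second sum telescopes and is at least $\log p_1(u)=-n\log2$. Summing over the $2^n$ choices of $u$ gives
$$\mathbb Ee^{\eta\mathcal R_T/2}\le2^{3n/2}e^{\eta\rho T/2}.$$
Jensen's inequality gives the bound in expectation. By Markov's inequality, the bound fails with probability at most $2^{3n/2}e^{-3d/2}\le e^{n-d}$. ∎

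### 7.3 Regret of PolyExp with Probing

**Proof of Theorem 4.** By (1) and Lemma 9,
$$\gamma\le1,\qquad\eta B=s/n\le1,\qquad\eta\tau=\gamma/n\le1 .$$

*The cost of clipping.* Let $\theta_i=\mathrm{clip}_1(l_i/\tau)$ and $\psi=\sum_i\min\{|l_i|,\ l_i^2/\tau\}$. Checking the cases $|l_i|\le\tau$ and $|l_i|>\tau$ shows that
$$\psi=\theta^\top l=\sum_i\big(|l_i-\tau\theta_i|+\tau\theta_i^2\big).\tag{6}$$
In particular $\|\theta\|_2^2\le\psi/\tau$. If $\psi>h=\tau s$, then Lemma 9 would give $\psi\le H(\psi/\tau)\le h\sqrt{\psi/h}<\psi$. Hence $\psi\le h$.

*The cost of sampling.* Let $F_1=\eta(X-x)^\top l$. When $X\sim p_t$, coordinate $i$ contributes at most
$$\min\{\eta|l_i|,\ \eta^2l_i^2/8\}\le\eta\min\{|l_i|,\ l_i^2/\tau\}$$
to $\log\mathbb Ee^{F_1}$. These contributions total at most $\eta h$. In a probing round, $F_1\le\eta B$. Therefore
$$\mathbb E_te^{F_1}\le e^{\eta h}\big(1+\gamma(e^{\eta B}-1)\big)\le e^{\eta h+2\gamma\eta B}=e^{3\eta h}.\tag{7}$$

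*The cost of estimation.* Let $F_2=\Lambda(u)-\eta(u-x)^\top l$. Without a probe, $\Lambda(u)=0$. After a probe of coordinate $i$ we have $g=\theta_ie_i$, and (5) gives $e^{\Lambda(u)}\le1+(u_i-x_i)\theta_i+\theta_i^2$. Each coordinate is probed with probability $\gamma/n=\eta\tau$. By (6),
$$\mathbb E_te^{\Lambda(u)}\le1+\eta\tau\sum_i\big((u_i-x_i)\theta_i+\theta_i^2\big)\le1+\eta(u-x)^\top l+\eta\psi .$$
Thus $\mathbb E_te^{F_2}\le e^{\eta h}$.

Lemma 10 applies with $\rho=4h$ and gives the bound $4Th+3d/\eta=7Th$. ∎

### 7.4 Regret of PolyExp with Smoothing

**Proof of Theorem 5.** Put $v_i=z_i(1-z_i)$, $S_i=(X_i-z_i)/v_i$ and $y=Y/B$. Since $\beta\le1/8$, the number $z_i$ lies between $x_i$ and $1/2$, and
$$v_i\ge x_i(1-x_i),\qquad v_i\ge2\beta,\qquad|z_i-x_i|\le4\beta .$$
The feedback enters the proof only through the two facts
$$|y|\le1,\qquad\mathbb E_t[yS_i]=l_i/B.\tag{8}$$

We have $g_i=\beta yS_i+4\beta^2(2x_i-1)/v_i$, so $|g_i|\le\frac12+2\beta\le1$. Hence (5) gives
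$$\Lambda(u)\le(u-x)^\top g+\sum_iv_ig_i^2 .$$

Let $Z=\beta\sum_i(u_i-x_i)S_i$. Conditionally on the past, its summands are independent, centered and bounded by $1/2$. Its variance is $\omega=\beta^2\sum_i(u_i-x_i)^2/v_i$. For $u_i\in\{0,1\}$ we have $(u_i-x_i)(2x_i-1)=x_i(1-x_i)-(u_i-x_i)^2$. It follows that
$$(u-x)^\top g\le yZ-4\omega+4n\beta^2 .$$
The identity $v_iS_i^2=1+(1-2z_i)S_i$ gives
$$v_ig_i^2\le2\beta^2v_iS_i^2+32\beta^4/v_i\le4\beta^2+2\beta^2(1-2z_i)S_i .$$
By (8), $\mathbb E_t[yZ]=\eta(u-x)^\top l$. Since $\eta(z-x)^\top l\le4\beta^2$, we obtain
$$\eta(X-u)^\top l\le\eta(X-z)^\top l+4\beta^2-\mathbb E_t[yZ].$$
Adding these bounds gives $\eta(X-u)^\top l+\Lambda(u)\le F_1+F_2$, where
$$F_1=yZ-\mathbb E_t[yZ]-4\omega,\qquad F_2=12n\beta^2+\sum_i\Big(\eta l_i+\frac{2\beta^2(1-2z_i)}{v_i}\Big)(X_i-z_i).$$

The coefficients in $F_2$ are at most $2\beta$ in absolute value. Hoeffding's lemma gives $\log\mathbb E_te^{F_2}\le13n\beta^2$.

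For $F_1$, let $U=yZ$ and let $U'$ be a conditionally independent copy of $U$. Jensen's inequality, symmetry, convexity of $\cosh$ and $|U|\le|Z|$ give
$$\mathbb E_te^{U-\mathbb E_tU}\le\mathbb E_t\cosh(U-U')\le\mathbb E_t\cosh(2U)\le\mathbb E_t\cosh(2Z)\le e^{4\omega}.$$
The last step applies $e^a\le1+a+a^2$ to each summand of $\pm2Z$. Thus $\mathbb E_te^{F_1}\le1$.

Lemma 10 applies with $\rho=13n\beta B$ and gives the bound $(\frac{13}8+24)B\sqrt{ndT}$. ∎

## Appendix A. Supplementary Proofs

### A.1 Lower Bounds

We construct random loss sequences that do not depend on the player's actions. A fixed sequence with the same guarantee then exists by averaging.

For distributions with densities $p,q$, write $\mathrm{Hel}^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. This divergence is jointly convex, obeys data processing, is subadditive over independent coordinates, and is at most the $\chi^2$ divergence. We also use
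$$\mathrm{KL}\Big(P\,\Big\|\,\frac{P+Q}2\Big)\le\chi^2\Big(P\,\Big\|\,\frac{P+Q}2\Big)=\frac12\int\frac{(p-q)^2}{p+q}\le\mathrm{Hel}^2(P,Q).\tag{9}$$

#### A.1.1 A Hard Family of Losses

Fix a real $D\ge1$. In this subsection and the next two, put
$$s=s_D,\qquad\Phi=\Phi(D),\qquad m=\lfloor n/2\rfloor\ge n/3,\qquad b=\frac Bn,\qquad\mu=\frac{10^{-4}\,\Phi}{mT}.$$
The two terms in the definition of $\Phi$ give
$$\frac sn\le\frac{BD}\Phi,\qquad\frac{m\mu^2}{B^2}\le3\cdot10^{-8}\,\frac DT.\tag{10}$$

The coordinates $i>m$ are the anchors. An action $X$ is *anchored* if $X_i=1$ for at least three quarters of them. For $\sigma\in\{-1,+1\}^m$, let $\sigma^i$ be $\sigma$ with its $i$th sign reversed. For a loss distribution $Q$, let $Q^X$ be the law of the feedback to action $X$.

**Definition 11.** Distributions $Q_\sigma$ on $\mathcal L$, indexed by $\sigma\in\{-1,+1\}^m$, form a *hard family* if the following hold for every $\sigma$.

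(a) For $i\le m$, $\mathbb El_i=\sigma_i\mu$. For $i>m$, $\mathbb El_i=-b/8$ and $|l_i|\le b$.

(b) For every $a\in[-1,1]^m$, $\ \mathbb E\big(\sum_{i\le m}a_il_i\big)^2\le V^2+B\Phi/T$.

(c) The quantity $\mathcal I_\sigma(X)=\sum_{i\le m}\mathrm{Hel}^2(Q_\sigma^X,Q_{\sigma^i}^X)$ is at most $\frac{BD}{200\Phi}$ for every $X$, and at most $\frac D{100T}$ for every anchored $X$.

**Lemma 12.** *On $\{0,1\}^n$, a hard family exists for every $D\ge1$.*

**Proof.** Take a nonnegative pair $(\theta,l)$ attaining $H(s)$, and keep the $m$ coordinates with the largest products $\theta_il_i$. These products sum to at least $H(s)/3\ge\Phi/(3T)$. After multiplying $\theta$ by a factor of at most $48\cdot10^{-4}<1/200$, we obtain nonnegative $\theta,w\in\mathbb R^m$ with
$$(w,0)\in\mathcal L,\qquad\theta^\top w=16m\mu,\qquad\|\theta\|_\infty\le\frac1{200},\qquad\|\theta\|_2^2\le\frac s{40000}.$$

Draw a uniform permutation $\kappa$ of $[m]$. Given $\kappa$, draw independent signs $\epsilon_i$ with means $\theta_{\kappa(i)}$, and set $\xi_i=\sigma_i\epsilon_iw_{\kappa(i)}$. Independently, let $U$ be uniform on $[-1,1]$, and let $\Gamma$ have the symmetric triangular density $\phi$ on $[0,1/2]$. This density has mean $1/4$ and is $16$-Lipschitz on $\mathbb R$. Define $Q_\sigma$ as the law of
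$$l=\begin{cases}(0,\ bU\mathbf 1)&\text{with probability }1/2,\\ (\xi/8,\ -b\Gamma\mathbf 1)&\text{with probability }1/2.\end{cases}$$

Both vectors lie in $\mathcal L$, the second by the triangle inequality. Property (a) follows from $\mathbb E\xi_i=16\sigma_i\mu$. Given $\kappa$, the sum $\sum_ia_i\xi_i$ has variance at most $\|w\|_2^2\le V^2$, and its mean is at most $\theta^\top w\le\Phi/T\le B$ in absolute value. This proves (b).

*Property (c) for an arbitrary action.* Fix $X$ and $\sigma$. The feedback is obtained from
$$\Xi=\sum_{i\le m}X_i\xi_i=\sum_{i\le m}X_i\sigma_i\,\epsilon_iw_{\kappa(i)}$$
by a randomization that does not depend on $\sigma$. Coordinates with $X_i=0$ therefore contribute nothing to $\mathcal I_\sigma(X)$.

Reversing $\sigma_i$ has the same effect on the law of $\Xi$ as reversing the conditional mean of $\epsilon_i$. The latter multiplies the law of $(\kappa,\epsilon)$ by $1+r_i$, where
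$$r_i=\frac{-2\epsilon_i\theta_{\kappa(i)}}{1+\epsilon_i\theta_{\kappa(i)}}.$$
Given $\kappa$, the $r_i$ are independent and centered, with second moments $4\theta_{\kappa(i)}^2/(1-\theta_{\kappa(i)}^2)$. They are therefore orthogonal, and $\mathbb Er_i^2\le5\|\theta\|_2^2/m$. The likelihood ratio of the two laws of $\Xi$ is $1+\mathbb E[r_i\mid\Xi]$, so
$$\mathrm{Hel}^2(Q_\sigma^X,Q_{\sigma^i}^X)\le\mathbb E\big(\mathbb E[r_i\mid\Xi]\big)^2 .$$

Let $J$ be either of the two sets $\{i\le m:X_i\sigma_i=1\}$ and $\{i\le m:X_i\sigma_i=-1\}$. The pairs $(\kappa(i),\epsilon_i)$ are exchangeable, and $\Xi$ is unchanged when they are permuted within $J$. Hence $\mathbb E[r_i\mid\Xi]$ is the same for all $i\in J$. For nonempty $J$, Jensen's inequality and orthogonality give
$$\sum_{i\in J}\mathbb E\big(\mathbb E[r_i\mid\Xi]\big)^2=\frac1{|J|}\,\mathbb E\Big(\mathbb E\Big[\sum_{i\in J}r_i\,\Big|\,\Xi\Big]\Big)^2\le\frac1{|J|}\sum_{i\in J}\mathbb Er_i^2\le\frac{5\|\theta\|_2^2}m .$$
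Adding the two sets and using (10), we get $\mathcal I_\sigma(X)\le\frac{30s}{40000n}\le\frac{BD}{200\Phi}$.

*Property (c) for an anchored action.* Put $A=b\sum_{i>m}X_i\ge B/4$. Since $|\Xi|/8\le B/8\le A/2$, the feedback is supported on $[-A,A]$. Its density there is
$$f_\sigma(y)=\frac1{4A}+\frac1{2A}\,\mathbb E\,\phi\Big(\frac{\Xi/8-y}A\Big).$$
Couple the vectors $\xi$ under $\sigma$ and $\sigma^i$ so that, given $\kappa$, they can differ only in coordinate $i$, and do so with probability $\theta_{\kappa(i)}$. The expected absolute difference is $2\theta^\top w/m=32\mu$. The Lipschitz bound on $\phi$ then gives $|f_\sigma-f_{\sigma^i}|\le32\mu/A^2$.

On $[-A,A]$ we have $(\sqrt{f_\sigma}+\sqrt{f_{\sigma^i}})^2\ge1/A$. Therefore
$$\mathrm{Hel}^2(Q_\sigma^X,Q_{\sigma^i}^X)\le2A\cdot A\cdot\Big(\frac{32\mu}{A^2}\Big)^2\le\frac{2^{15}\mu^2}{B^2}.$$
Summing over $i$ and using (10) gives $\mathcal I_\sigma(X)\le D/(100T)$. ∎

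#### A.1.2 Lower Bound in Expectation

Given a hard family, let $\bar Q$ be the average of the $Q_\sigma$, and put $P_\sigma=(Q_\sigma+\bar Q)/2$. The adversary draws $\sigma$ uniformly and then draws the losses independently from $P_\sigma$.

The action $u^\sigma$ with the least mean loss has $u_i^\sigma=(1-\sigma_i)/2$ for $i\le m$ and $u_i^\sigma=1$ for $i>m$. Let $\Delta_t=(X_t-u^\sigma)^\top l_t$, so that $\mathcal R_T\ge\sum_t\Delta_t$. Let $j_t$ be the number of anchors omitted by $X_t$. Conditionally on $\sigma$, the past and $X_t$, the mean of $\Delta_t$ is
$$\bar\Delta_t=\frac\mu2\,\#\{i\le m:X_{t,i}\ne u_i^\sigma\}+\frac{b\,j_t}8 .\tag{11}$$
Write $\bar{\mathcal R}=\sum_t\bar\Delta_t\ge0$ and $c_1=1/160000$.

**Lemma 13.** *For every hard family and every player, $\Pr(\bar{\mathcal R}\ge c_1\Phi)\ge\frac14e^{-D/50}$. If $D\le2n$, this probability is also at least $1/7$.*

**Proof.** By (11), every unanchored round contributes at least $B/64$ to $\bar{\mathcal R}$. Once $N=\lceil\Phi/B\rceil$ such rounds have been played, the event $\bar{\mathcal R}\ge c_1\Phi$ is certain. We may therefore assume that the player plays $\mathbf 1$ from then on. Since $N\le2\Phi/B$, property (c) gives, on every path and for every $\sigma$,
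$$\sum_t\mathcal I_\sigma(X_t)\le D/50.\tag{12}$$

Let $M$ be the fraction of pairs $(t,i)\in[T]\times[m]$ with $X_{t,i}\ne u_i^\sigma$. By (11), $M\ge1/8$ implies $\bar{\mathcal R}\ge c_1\Phi$. Let $\mathbb P_\sigma$ be the law of the sequence of actions and observations under $P_\sigma$.

*The case $D\le2n$.* We use Assouad's method. Let $\mathbb M_{\sigma,i}$ be the law of the same sequence when the losses are drawn independently from $(P_\sigma+P_{\sigma^i})/2$. The chain rule for KL, inequality (9), convexity of $\mathrm{Hel}^2$ and (12) give
$$\sum_{i\le m}\mathrm{KL}(\mathbb P_\sigma\|\mathbb M_{\sigma,i})\le D/50 .$$
Note that $\mathbb M_{\sigma,i}=\mathbb M_{\sigma^i,i}$. By the triangle, Pinsker and Jensen inequalities, the average over $\sigma$ and $i$ of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})$ is at most
$$2\sqrt{\frac D{100m}}\le2\sqrt{0.06}<\frac12 .$$
The probabilities that $X_{t,i}$ is wrong under $\sigma$ and under $\sigma^i$ sum to at least $1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})$. Hence $\mathbb EM\ge1/4$. Since $M\le1$, it follows that $\Pr(M\ge1/8)\ge1/7$.

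*General $D$.* Consider a null experiment in which $\sigma$ is uniform but the losses are drawn from $\bar Q$. The actions are then independent of $\sigma$. Replacing $\sigma$ by $-\sigma$ replaces $M$ by $1-M$, so the event $M\ge1/2$ has null probability at least $1/2$.

Fix $X$, and let $f_\sigma$ be the density of $Q_\sigma^X$ with respect to $\bar Q^X$. By (9) and convexity,
$$\mathbb E_\sigma\mathrm{KL}(\bar Q^X\|P_\sigma^X)\le\mathbb E_{\sigma,\sigma'}\mathrm{Hel}^2(Q_{\sigma'}^X,Q_\sigma^X)=2\int\mathrm{Var}_\sigma\big(\sqrt{f_\sigma}\big)\,d\bar Q^X\le\frac12\,\mathbb E_\sigma\mathcal I_\sigma(X).$$
Here $\sigma,\sigma'$ are independent and uniform. The last step is the Efron–Stein inequality on the cube, $\mathrm{Var}\,F\le\frac14\sum_i\mathbb E(F(\sigma)-F(\sigma^i))^2$.

Now compare the joint laws of $\sigma$, the actions and the observations in the two experiments. By the chain rule and (12), $\mathrm{KL}(\text{null}\,\|\,\text{true})\le D/100$. Let $q$ be the true probability of $M\ge1/2$. Data processing gives $\frac12\log(1/q)-\log2\le D/100$, that is, $q\ge\frac14e^{-D/50}$. ∎

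**Proof of Theorem 6.** Take $D=n$ in Lemmas 12 and 13. Then $\mathbb E[\mathcal R_T]\ge\mathbb E[\bar{\mathcal R}]\ge c_1\Phi(n)/7$. ∎

#### A.1.3 High Probability Lower Bound

**Proof of Theorem 7.** Let $d=n+\log(1/\delta)$ and $\alpha=c_1/36$. We treat the main case first, and then bounded $T$ and bounded $n$.

*Case 1: $n\ge\alpha^{-2}$ and $T\ge\alpha^{-3}$.* Use the adversary of Section A.1.2 with $D=\min\{d,\alpha^3T\}\ge1$. We claim that
$$BD\le\alpha^2\Phi,\qquad TDV^2\le\alpha^2\Phi^2.\tag{13}$$
If $\Phi=B\sqrt{nDT}$, both inequalities follow from $n\ge\alpha^{-2}$, $D\le\alpha^3T$ and $V\le B$. Otherwise $\Phi=TH(s)=BnD/s$. Lemma 9 then gives $BD/\Phi=s/n\le\alpha^2$, and by (4),
$$\frac{TDV^2}{\Phi^2}=\frac{sV^2}{nBH(s)}\le\frac{\max\{s,1\}}n\le\alpha^2 .$$

Next we compare $\sum_t\Delta_t$ with $\bar{\mathcal R}$. Let $\mathbb E'_t$ be the expectation conditional on $\sigma$, the past and $X_t$. The anchors' contribution to $\Delta_t$ is at most $bj_t\le\min\{B,8\bar\Delta_t\}$ in absolute value. Property (b) also holds for the mixture $P_\sigma$, so
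$$\mathbb E'_t\Delta_t^2\le16B\bar\Delta_t+2(V^2+B\Phi/T).$$
Set $\lambda=D/(\alpha\Phi)$. By (13), $\lambda|\Delta_t|\le\lambda B\le\alpha\le1/32$. Hence
$$\mathbb E'_te^{-\lambda\Delta_t}\le\exp\Big(-\frac\lambda2\bar\Delta_t+2\lambda^2(V^2+B\Phi/T)\Big).$$
Apply Markov's inequality to the resulting supermartingale and use (13). With probability at least $1-e^{-5D}$,
$$\mathcal R_T\ge\frac{\bar{\mathcal R}}2-2\lambda(TV^2+B\Phi)-\frac{5D}\lambda\ge\frac{\bar{\mathcal R}}2-9\alpha\Phi .$$
If also $\bar{\mathcal R}\ge c_1\Phi$, then $\mathcal R_T\ge c_1\Phi/4$.

If $D\le2n$, Lemma 13 shows that both events occur with probability at least $1/7-e^{-5}>\delta$. If $D>2n$, then $D\le d\le2\log(1/\delta)$, and the probability is at least
$$\tfrac14e^{-D/50}-e^{-5D}\ge\tfrac18e^{-D/50}\ge\tfrac18\sqrt\delta>\delta .$$
If $D=d$, this is the desired bound. If $D=\alpha^3T$, then (13) gives $\Phi\ge\alpha BT\ge\alpha\,\Phi(d)$, which also suffices.

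*Case 2: $T<\alpha^{-3}$.* Let $l_1=\pm b\mathbf 1$ with a uniform sign, and let all later losses be zero. For any action, the regrets under the two signs sum to $B$. With probability at least $1/2$, therefore, $\mathcal R_T\ge B/2\ge\alpha^3\Phi(d)/2$.

*Case 3: $n<\alpha^{-2}$.* Let $l_t=b\zeta_te_1$ with independent uniform signs $\zeta_t$. The best vertex is at least as good as the center of the cube, so
$$\mathcal R_T\ge\frac b2\sum_t(2X_{t,1}-1)\zeta_t .$$
The summands are again independent uniform signs.

Partition the rounds into $k=\min\{T,\lfloor\frac13\log\frac1\delta\rfloor\}\ge1$ blocks, each of length at least $T/(2k)$. By the Paley–Zygmund inequality and symmetry, a sum of $L$ uniform signs is at least $\sqrt L/2$ with probability at least $3/32>e^{-3}$. This happens in all blocks with probability greater than $e^{-3k}\ge\delta$, and then $\mathcal R_T\ge\frac b4\sqrt{kT/2}$.

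Since $n$ is bounded by a universal constant, $b=\Omega(B)$ and $k=\Omega(\min\{T,d\})$. The claim follows from $\Phi(d)\le B\sqrt{nT\min\{T,d\}}$. ∎

### A.2 $\{-1,+1\}^n$ Hypercube Case

**Proof of Theorem 8.** We write $W=2X-\mathbf 1$ and bound the regret of the sequence $X_t$, which is half the true regret. Throughout, $s$, $h$ and $\Phi$ are defined using $H_\pm$.

*Upper bound.* We may assume $T>d$. With $y=W^\top l/(2B)$, both facts in (8) hold, so Theorem 5 remains valid.

For probing, we must show that the regret is $O(Th)$. If $\gamma=h/B>1/16$, this follows from $\mathcal R_T\le BT$. Otherwise $h=V\sqrt s$. Put $\nu=\sqrt{s/n}$. Then $\nu\le\gamma\le1/16$ and $\eta B=\nu^2$.

Take $F_1,F_2$ as in the proof of Theorem 4. We have $\eta V^2=h^2/(nB)\le h$, so Hoeffding's lemma gives $\mathbb E_{X\sim p_t}e^{F_1}\le e^{\eta h}$. Thus (7) still holds.

In a probing round, put $a_1=(u-x)^\top W/\sqrt n$ and $a_2=W^\top l/V$. Then $g=\nu a_2W/\sqrt n$. By (5) and Hoeffding's lemma,
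$$\Lambda(u)\le K:=\nu a_1a_2+\nu^2a_2^2/8 .$$
Each $a_j$ is a sum of uniform signs whose coefficient vector has Euclidean norm at most one, so $\mathbb Ee^{a_j^2/4}\le\sqrt2$. With $\Sigma=a_1^2+a_2^2$, Cauchy–Schwarz gives $\mathbb Ee^{\Sigma/8}\le\sqrt2$.

Since $|K|\le\nu\Sigma$, we have $e^K\le1+K+\nu^2\Sigma^2e^{\Sigma/16}$. Hence $\mathbb Ee^K\le1+\nu\,\mathbb E[a_1a_2]+C\nu^2$ for a universal constant $C$. Now $\gamma\nu\,\mathbb E[a_1a_2]=\eta(u-x)^\top l$ and $\gamma\nu^2=\eta h$. A probe occurs with probability $\gamma$, so
$$\mathbb E_te^{\Lambda(u)}\le1+\eta(u-x)^\top l+C\eta h .$$
Thus $\mathbb E_te^{F_2}\le e^{C\eta h}$, and Lemma 10 gives the bound $(C+6)Th$.

*Lower bound.* Sections A.1.2 and A.1.3 use the feedback model only through Definition 11, and the function $H$ only through Lemma 9. It therefore suffices to construct a hard family for the feedback $W^\top l$.

Let $w\in\mathbb R^m$ consist of the $m$ largest coordinates of a nonnegative maximizer of $\|l\|_2$ on $\mathcal L$. Then $V^2/3\le\|w\|_2^2\le V^2$. Let $\zeta_0,\dots,\zeta_m$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Define $Q_\sigma$ by
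$$l_i=\mu\sigma_i+\tfrac12w_i\zeta_i\quad(i\le m),\qquad l_i=-\tfrac b8(1+\zeta_0)\quad(i>m).$$
Since $\mu\le b/4$, the triangle inequality gives $l\in\mathcal L$. Property (a) is immediate. Property (b) follows from $m\mu\le\Phi/T\le B$ and $\|w\|_2\le V$.

The square root of the density of $\zeta_j$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4<5/2$. Consequently, translating $(\zeta_0,\dots,\zeta_m)$ by a vector $a$ changes its law by at most $\frac52\|a\|_2^2$ in $\mathrm{Hel}^2$.

Reversing $\sigma_i$ translates the feedback by $\pm2\mu$. For any action, the same translation results from adding $\pm4\mu W_jw_j/\|w\|_2^2$ to $\zeta_j$ for each $1\le j\le m$. Using $\Phi/T\le V\sqrt s$ and (10), we obtain
$$\mathcal I_\sigma(X)\le\frac{120\,m\mu^2}{V^2}\le360\cdot10^{-8}\,\frac sn\le\frac{BD}{200\Phi}.$$

For an anchored action, $A=b\sum_{i>m}W_i\ge B/4$. The same translation now results from shifting $\zeta_0$ by $16\mu/A\le64\mu/B$ in the appropriate direction. By (10),
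$$\mathcal I_\sigma(X)\le\frac{10240\,m\mu^2}{B^2}\le\frac D{100T}.$$
This proves (c). ∎

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
- F. Bacchiocchi, T. Cesari and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
- S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.
- S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- A. Cohen, T. Hazan and T. Koren. Tight bounds for bandit combinatorial optimization. *COLT*, 2017.
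- V. Dani, T. Hayes and S. Kakade. The price of bandit information for online optimization. *Advances in Neural Information Processing Systems 20*, 2008.
- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
- B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura and K. Kawarabayashi. Improved regret bounds for bandit combinatorial optimization. *NeurIPS*, 2019.
- H. B. McMahan and A. Blum. Online geometric optimization in the bandit setting against an adaptive adversary. *COLT*, 2004.
- S. R. Putta and A. Shetty. Exponential weights on the hypercube in polynomial time. arXiv:1806.04594, 2018.
- O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.
- A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
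- J. Zimmert and T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.
- J. Zimmert, H. Luo and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*, 2019.
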